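# Finite-Time Damping by Time-Varying Speed-Gradient Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth Speed-Gradient control brings a vibrating string to any nonzero energy level in finite time. We ask whether the zero level can be reached in finite time under the same "acute angle" condition, that is, without ever increasing the energy. A complete answer is given for controllable finite-dimensional linear conservative systems. Outside two explicit exceptional classes of single-input systems, one gain schedule, independent of the state, stops all motions by the same instant. The gain is unbounded near finitely many instants, but the control is bounded. Inside these classes, an open set of states cannot be stopped by any such control. For two or more linear oscillators controllable by one common force, the obstruction can occur exactly when all frequencies are odd multiples of the lowest one. The positive result extends to detectable nonlinear conservative systems with a radially unbounded energy, a nondegenerate minimum and a controllable nonexceptional linearization. They are stopped from every state by an arbitrarily small time-periodic feedback.

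## 1. Introduction

The conservative controlled system
$$\dot x=F(x)+G(x)u,\qquad \nabla H(x)^TF(x)\equiv0,\tag{1}$$
with energy $H$ is a basic object of the Speed-Gradient (SG) method [5] and of Jurdjevic–Quinn damping [9]. Here $\dot H=g(x)^Tu$, where $g=G^T\nabla H$. For the goal function $H$, the SG algorithm is $u=-\Gamma g(x)$, and its pseudogradient versions satisfy the acute angle condition
$$g(x)^Tu\le0.\tag{2}$$
In mechanics, (2) describes a semi-active damper [10], which can absorb energy but cannot supply it.

Dolgopolik and Fradkov [4] applied a nonsmooth SG algorithm with the goal function $|H-H^*|$ to a model of a vibrating string. They proved convergence in finite time from every nonzero state, provided that $H^*\ne0$. For $H^*=0$ their control is viscous friction, which never stops the string. This leads to the question studied here: *which conservative systems can be brought to rest in finite time under condition (2)?*

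Finite-time stabilization without (2) has been approached in many ways. Continuous feedbacks for double integrators were designed in [2], and gains that blow up at a prescribed time were used in [16]. Linear oscillators were stopped in [15] by dry friction followed by a different law near the origin. Dynamic controllers that absorb energy and are then reset were proposed in [3]. Discrete-time systems were steered to zero by time-varying output gains of unrestricted sign in [1].

The closest work that we know under (2) is that of Ghisi, Gobbino and Haraux [6]. For finitely many linear oscillators, they obtained any prescribed decay rate with a pulsating friction coefficient acting on *every* velocity. The modes then stay uncoupled and can be suppressed one at a time. We borrow their idea of removing one solution after another by strong pulses. With a single damper, however, each pulse mixes the modes, and the main problem is to turn a given motion into the direction that a pulse removes.

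In this paper we determine exactly when this is possible. The answer for controllable linear systems is given by Theorems 3.1 and 4.4, and a sufficient condition for nonlinear systems by Theorem 4.5. In the case of several inputs we allow nonsymmetric gain matrices, as (2) does.

Section 2 contains definitions and auxiliary facts. The obstruction and the steering of directions are studied in Section 3. The feedback is constructed in Section 4 and applied to strings in Section 5.

## 2. Preliminaries

Let $F,G,H$ be smooth on $\mathbb R^n$, and let $H(x)=|x|^2/2+O(|x|^3)$. Any nondegenerate minimum with value zero takes this form after an affine change of variables. Then $F(0)=0$, and the linearization of (1) is
$$\dot x=Ax+Bu,\qquad A^T=-A,\qquad g=B^Tx.\tag{3}$$
**Throughout, the pair $(A,B)$ is assumed controllable.** Equivalently, $B^Te^{sA}x\equiv0$ only for $x=0$.

A control is called *dissipative* if it is locally integrable and satisfies (2) almost everywhere. A gain matrix $\Gamma$ is called *admissible* if $\Gamma+\Gamma^T\ge0$.

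We may suppose that $B^TB=I$. Indeed, put $u=Ju'$, where the columns of $BJ$ form an orthonormal basis of the range of $B$. An admissible gain $\Gamma'$ for the new system gives the admissible gain $J\Gamma'J^T$ for the old one. The dissipative trajectories of (3) do not change.

In the case $\operatorname{rank}B=1$ we write $B=b$ and
$$V=b^\perp,\quad P=I-bb^T,\quad A_1=PAP,\quad b(s)=e^{-sA}b,\quad y_x(s)=b(s)^Tx.$$
Thus $y_x$ is the output of the free motion starting at $x$. Note that $Ab\in V$. Introduce the even functions
$$K(t)=b^Te^{tA}b,\qquad K_1(t)=(Ab)^Te^{tA_1}Ab.$$
The first is the impulse response, and the second is its memory kernel in the sense of Mori [14].

**Definition.** The pair $(A,B)$ is *exceptional* if $n\ge3$, $\operatorname{rank}B=1$, and one of the following conditions holds:

- **(E1)** $K\ge0$ on $\mathbb R$;
- **(E2)** there is $\tau>0$ such that $e^{2\tau A}=-I$, $K\ge0$ on $[0,\tau]$, and $K_1\ge0$ on $\mathbb R$.

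Since $A$ is skew-symmetric, $e^{t_jA}\to I$ for some $t_j\to\infty$, and $y_x$ is a trigonometric polynomial with real frequencies. If it is nonzero and has zero mean, it takes both signs. We also use four standard facts.

- **(F1)** An orbit of a family of smooth vector fields is an immersed submanifold. The fields are tangent to it, and their flows map its tangent spaces onto one another [17].
- **(F2)** The powers of a product of orthogonal projections in $\mathbb R^n$ converge to the orthogonal projection onto the intersection of their ranges [7].
- **(F3)** A relatively closed set of zero $(n-1)$-dimensional Hausdorff measure does not disconnect a domain in $\mathbb R^n$.
- **(F4)** On a sufficiently short interval, every nonzero solution of a given homogeneous linear equation of order $n$ with constant coefficients has at most $n-1$ zeros, counted with multiplicity.

Call $s$ and $s'$ *equivalent* if $e^{(s-s')A}=\pm I$. By controllability, this is the same as $|K(s-s')|=1$. Let $W$ be the set of $x$ for which $y_x$ changes sign at two inequivalent points. Let $U\subset W$ be the set of $x$ for which $y_x$ has two inequivalent simple zeros. Both sets are open cones.

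**Lemma 2.1.** *Let $\operatorname{rank}B=1$ and $n\ge3$. Then:*

1. *for distinct $s_1,\dots,s_{n-1}$ close to $0$, every nonzero vector orthogonal to all $b(s_i)$ lies in $U$; in particular, $U\neq\emptyset$;*
2. *if $y_x(0)=y_x'(0)=0$, then $x\in\operatorname{cl}W$;*
3. *$U$ is connected and dense in $W$.*

*Proof.* Since $A\neq0$, distinct points that are sufficiently close are inequivalent. Hence assertion 1 follows from (F4).

The vectors $b,Ab,A^2b$ are independent. In assertion 2 we can therefore perturb $x$ so that $y_x''(0)\ne0$, keeping the double zero. A much smaller perturbation gives $y_x(0)$ the opposite sign and creates two sign changes near $0$.

If $x\in W\setminus U$, then $y_x$ has a zero of order at least three. Hence $x=e^{-sA}v$ with $v\perp b,Ab,A^2b$. Such points form a smooth image of $\mathbb R^{n-2}$. By (F3), it remains to show that $W$ is connected.

Suppose first that $e^{tA}\ne-I$ for all $t$. Then sign changes in opposite directions are inequivalent, and recurrence gives
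$$W=\{x:\inf y_x<0<\sup y_x\}.$$
This set contains the connected set $\operatorname{ran}A\setminus\{0\}$. Shrinking the $\ker A$-component of $x\in W$ subtracts from $y_x$ a fraction of its mean. Both $0$ and the mean lie strictly between $\inf y_x$ and $\sup y_x$, so this path stays in $W$.

Now let $\ell>0$ be the least number with $e^{\ell A}=-I$. Equivalence is then congruence modulo $\ell$. The set $W$ consists of those $x$ for which $y_x$ has at least three sign changes modulo $\ell$. The frequencies of $A$ are simple and are odd multiples of $\pi/\ell$. As $n\geq3$, the largest is at least $3\pi/\ell$. Its invariant plane $E$ therefore satisfies $E\setminus\{0\}\subset W$.

We have $y_{Ax}=y_x'$ and $y_{x+cAx}=ce^{-s/c}(e^{s/c}y_x)'$ for $c>0$. By Rolle's theorem, the segment from $x\in W$ to $Ax$ lies in $W$. If the $E$-component of $x$ is nonzero, then $A^jx/|A^jx|$ approaches the unit circle of $E$. So a dense subset of the open cone $W$ lies in one component, and $W$ is connected. ∎

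## 3. Dissipative Control of Linear Systems

### 3.1. The Exceptional Pairs

**Theorem 3.1.** *Let $(A,B)$ be exceptional. Then no dissipative control steers system (3) from a point of the nonempty open cone $W$ to the origin in finite time. In case (E2), there are $c,\rho>0$ such that*
$$|x(t)|\ge ce^{-\rho t}|x(0)|\qquad\forall t\ge0\tag{4}$$
*for every $x(0)\in W$ and every dissipative control.*

*Proof. Case (E1).* Let $x(T)=0$ and $x(t)\ne0$ for $t<T$. The norm $|x|$ is nonincreasing and $\frac d{dt}Px=PAx$, whence
$$|Px(t)|\le\|A\|(T-t)|x(t)|.$$
Thus $g=b^Tx\ne0$ shortly before $T$, say $g>0$. If $g>0$ on $(t,T)$, then $u\le0$ there, and
$$x(t)=\int_t^T|u(\sigma)|e^{(t-\sigma)A}b\,d\sigma,\qquad y_{x(t)}(s)=\int_t^T|u(\sigma)|K(s+t-\sigma)\,d\sigma>0.$$
The inequality is strict because $x(t)\neq0$ and $K>0$ almost everywhere. Taking $s=0$ gives $g>0$ at time $t$. By continuation, $g>0$ on $[0,T)$. Hence $y_{x(0)}>0$ and $x(0)\notin W$.

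*Case (E2).* We construct an open cone that contains $\pm b$ and cannot be entered. For $v\in V$ put
$$\mu(v)=\inf_{t\in\mathbb R}\,(Ab)^Te^{tA_1}v.$$
This function is continuous, concave, positively homogeneous and invariant under $e^{tA_1}$.

The vector $r(s)=Pe^{sA}b$ satisfies $r'=A_1r+K(s)Ab$ and vanishes on $2\tau\mathbb Z$. Therefore
$$r(s)=\int_{2j\tau}^sK(\sigma)e^{(s-\sigma)A_1}Ab\,d\sigma,\qquad |s-2j\tau|\le\tau,$$
and $K$ does not change sign on the interval of integration. So for each $s\notin2\tau\mathbb Z$ there is a sign $\epsilon(s)$ such that
$$\mu(\epsilon(s)r(s))>0,\qquad \epsilon(s)\,r(s)^Tv>0\quad\text{whenever }\mu(v)>0.\tag{5}$$
The second inequality is immediate. The left-hand side of the first equals $\inf_t\int|K(\sigma)|K_1(t-\sigma)\,d\sigma$, with the integral taken over that interval. It is positive because the closure of the set of translates of $K_1$ is a compact set of nonzero nonnegative trigonometric polynomials.

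Define
$$D=\{e^{-sA}v:\ s\in\mathbb R,\ v\in V,\ \mu(v)>0\}.$$
Let $\mu(v)>0$. Since $y_v(-s)=r(s)^Tv$, the zeros of $y_v$ are exactly the points of $2\tau\mathbb Z$. They are simple, as $y_v'(0)=-(Ab)^Tv\ne0$. Hence $D$ is an open cone disjoint from $W$, and $D=-D$. Moreover, $K(\tau)=0$, so $b=e^{-\tau A}r(\tau)\in D$ by (5).

A point $x\in D$ determines $v$ up to sign, and $\mu(v)+\mu(-v)\le0$ fixes the sign. Thus $M(x)=\mu(v)$ is well defined on $D$. The sets $\{M\ge\delta\}$, $\delta>0$, are closed in $\mathbb R^n$, because $e^{sA}$ is periodic.

While a dissipative trajectory stays in $D$, write $x(t)=e^{-s(t)A}v(t)$. By the implicit function theorem, $s$ and $v$ can be taken locally absolutely continuous. Differentiating $v=e^{sA}x$ and applying $P$, we obtain
$$\dot v=(1+\dot s)A_1v+u\,r(s),\qquad g=r(s)^Tv.$$
By (2) and (5), $\mu(-u\,r(s))\ge0$. Hence $w=e^{-(t+s)A_1}v$ satisfies $\mu(-\dot w)\ge0$ almost everywhere. Concavity and homogeneity imply that $M(x(t))=\mu(w(t))$ is nonincreasing. Going backward in time, a trajectory therefore stays in a closed subset of $D$. Consequently, a trajectory starting outside $D$ never enters $D$.

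Since $\pm b\in D$, there is $c>0$ with $|Px|\ge c|x|$ outside $D$. Along such a trajectory,
$$\Big|\frac d{dt}Px\Big|\le\|A\|\,|x|\le c^{-1}\|A\|\,|Px|.$$
This gives (4) with $\rho=\|A\|/c$. ∎

### 3.2. Steering of Directions

Let $\mathcal S$ be the semigroup of transition matrices of (3) under $u=-\Gamma(t)g$, where $\Gamma$ is an admissible step function. We pass to its closure, as in the extension technique of [8]. The semigroup $\operatorname{cl}\mathcal S$ contains $e^{tA}$ for all real $t$, by recurrence. It also contains $e^{-B\Gamma B^T}$ for every admissible $\Gamma$, as a limit of short pulses.

Fix $x_0\ne0$ and put
$$R=\operatorname{cl}\{c\,\Phi x_0:\ c\in\mathbb R,\ \Phi\in\mathcal S\}.$$
This is a closed symmetric cone, invariant under $\operatorname{cl}\mathcal S$. Our aim is to prove that $R=\mathbb R^n$ for nonexceptional pairs.

**Lemma 3.2.** *Let $\operatorname{rank}B=1$. Then $\operatorname{cl}\mathcal S$ contains the orthogonal projection onto $\{b(s_1),\dots,b(s_k)\}^\perp$ for any $s_1,\dots,s_k$. It also contains $e^{tA_1}P$ for $t\in\mathbb R$, and $e^{-c(Ab)(Ab)^T}P$ for $c\ge0$.*

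*Proof.* It contains $P=\lim_{c\to\infty}e^{-cbb^T}$, and hence $P_s=e^{-sA}Pe^{sA}=I-b(s)b(s)^T$. The first assertion follows from (F2). Next, $(Pe^{tA/j}P)^j\to e^{tA_1}P$, which is the finite-dimensional Zeno limit [13]. Finally,
$$PP_sP=P-s^2(Ab)(Ab)^T+O(s^3).$$
Take $s=\sqrt{c/j}$, raise to the power $j$, and let $j\to\infty$. ∎

At a zero of the output, a strong damper turns the state with vanishingly small loss of energy. The next lemma shows that two inequivalent zeros suffice to turn it in every direction.

**Lemma 3.3.** *Let $\operatorname{rank}B=1$ and $n\ge3$. Then $R\supset\operatorname{cl}W$.*

*Proof.* The span of $R$ is nonzero and invariant under $A$ and $bb^T$, so it equals $\mathbb R^n$. Some point of $R$ therefore has a nonzero projection onto the subspace in assertion 1 of Lemma 2.1. By Lemma 3.2, $R\cap U\neq\emptyset$. In view of assertion 3, it suffices to prove that $R\cap U$ is open.

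Near a point $x_*\in R\cap U$, the function $y_x$ has two inequivalent simple zeros $s_1(x),s_2(x)$ depending smoothly on $x$. In this neighbourhood consider the vector fields
$$X_i(x)=b(s_i(x)),\qquad i=1,2.$$
They are tangent to the spheres centred at the origin. Put $\kappa_{ij}=K(s_i-s_j)$ and $\kappa=\kappa_{12}$, so that $\kappa_{ii}=1$ and $|\kappa|<1$. Differentiation of $y_x(s_j(x))=0$ gives
$$X_is_j=-\kappa_{ij}/y_x'(s_j).\tag{6}$$
In particular, $s=s_i$ is a parameter on each trajectory of $X_i$. Along it, $v=e^{sA}x\in V$ satisfies
$$\frac{dv}{ds}=Av-(b^TAv)b=A_1v.$$
By Lemma 3.2, $R$ is invariant under the flows of $X_1,X_2$ in both directions. Thus $R$ contains the orbit $\mathcal O$ of $x_*$.

Let us show that $\dim\mathcal O=n-1$. By (F1), the set $\mathcal N=\{(x,p):x\in\mathcal O,\ p\perp T_x\mathcal O\}$ is invariant under the lifted flows
$$\dot x=b(s_i),\qquad \dot p=-DX_i^Tp=\lambda_i\,b(s_i),\qquad \lambda_i=\frac{y_p'(s_i)}{y_x'(s_i)}.$$
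Denote differentiation along these flows by $\partial_i$. On $\mathcal N$ we have $y_p(s_1)=y_p(s_2)=0$, and (6) yields
$$0=\partial_1\big(y_p(s_2)\big)=\kappa(\lambda_1-\lambda_2).$$
The function $\kappa$ cannot vanish on an arc of a trajectory of $X_1$. Otherwise $s_2$ would be constant there by (6), and the analytic function $K$ would vanish on an interval. By continuity, $\lambda_1=\lambda_2=:\lambda$ on $\mathcal N$.

Put $q=p-\lambda x$. Then
$$y_q(s_j)=y_q'(s_j)=0,\qquad \partial_iq=-(\partial_i\lambda)x.$$
Differentiating $y_q'(s_j)=0$, we find that for all $i,j\in\{1,2\}$
$$\partial_i\lambda=-\kappa_{ij}\nu_j,\qquad\text{where }\nu_j=\frac{y_q''(s_j)}{y_x'(s_j)^2}.$$
Hence $\nu_1=\kappa\nu_2$ and $\nu_2=\kappa\nu_1$. As $|\kappa|<1$, both numbers vanish, and $\partial_iq=0$.

Along the first flow, $q$ is constant while $s_1$ runs through an interval of zeros of $y_q$. Therefore $q=0$, and every normal to $\mathcal O$ at $x$ is a multiple of $x$. So $\mathcal O$ is open in its sphere, and the cone $R$ contains a neighbourhood of $x_*$. ∎

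**Theorem 3.4.** *If $(A,B)$ is not exceptional, then $R=\mathbb R^n$ for every $x_0\ne0$.*

*Proof.* Let $\operatorname{rank}B=1$. For $n\le2$, free motion and scaling suffice. Let $n\ge3$, and suppose that the open symmetric cone $\Omega=\mathbb R^n\setminus R$ is nonempty. We show that the pair is exceptional. Note that $\Phi x\in\Omega$ with $\Phi\in\operatorname{cl}\mathcal S$ implies $x\in\Omega$.

In particular, $\Omega$ is invariant under $e^{cbb^T}$ for $c\ge0$. Applying these maps to a point of $\Omega\setminus V$, we get $b\in\operatorname{cl}\Omega$. Since $W\subset R$ is open, $b\notin W$. So all sign changes of $y_b=K$ are equivalent.

If there are none, (E1) holds. Otherwise let $\tau$ be the first positive one. The even function $K$ changes sign at $\tau$ and $-\tau$ in opposite directions. Hence $e^{2\tau A}=-I$, and $K\ge0$ on $[0,\tau]$.

Now every $y_x$ has a zero, and $\Omega$ is invariant under $e^{sA}$. Thus $\Omega\cap V$ is a nonempty open subset of $V$. By Lemma 3.2, it is invariant under $e^{tA_1}$ and under $e^{c(Ab)(Ab)^T}$, $c\geq0$. The latter invariance shows that its closure contains $Ab$.

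By Lemmas 2.1 and 3.3, $(Ab)^Tv=-y_v'(0)\ne0$ on $\Omega\cap V$. So for $v\in\Omega\cap V$ the function $t\mapsto(Ab)^Te^{tA_1}v$ never vanishes. Letting $v\to Ab$, we obtain $K_1\ge0$, and (E2) holds.

Now let $\operatorname{rank}B\ge2$. The matrices $e^{tA}$ and $e^{B\Xi B^T}$ with $\Xi^T=-\Xi$ generate a group whose closure $\mathcal G\subset\operatorname{cl}\mathcal S$ is a compact group of rotations. It suffices to show that $\mathcal G$ is transitive on the unit sphere.

If it is not, some orbit has a normal $p\ne0$ at a point $x$, with $p\perp x$. Then $(\Phi p)^TB\Xi B^T\Phi x=0$ for all $\Phi\in\mathcal G$ and all skew-symmetric $\Xi$. In other words,
$$B^T\Phi x\wedge B^T\Phi p=0\qquad\forall\Phi\in\mathcal G.\tag{7}$$
Property (7) depends only on the plane spanned by $x,p$, and is preserved when this plane is moved by $e^{tA}$. So we may assume that $B^Tx\ne0$ and $B^Tp=0$, with $p\neq0$.

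Suppose that $B^TA^jp=0$ for $j<k$. Take $\Phi=e^{tA}e^{B\Xi B^T}$ in (7). The coefficient of $t^k$ gives
$$e^{\Xi}B^Tx\wedge B^TA^kp=0$$
for all $\Xi$, whence $B^TA^kp=0$. By induction and controllability, $p=0$, a contradiction. ∎

## 4. Finite-Time Stabilization

### 4.1. Problem Formulation

Let the linearization of (1) be nonexceptional. We look for an admissible gain $\Gamma(x,t)$ such that the SG algorithm
$$u=-\Gamma(x,t)\,g(x)\tag{8}$$
maps a neighbourhood of the origin to the origin in a fixed time. The gain will alternate between steering stages and braking stages. Each braking stage removes one dimension. Unless stated otherwise, all maps are considered near the origin.

### 4.2. Feedback Construction

**Lemma 4.1.** *There is a smooth admissible gain on an interval $[0,\delta)$ for which solutions of (1), (8) extend continuously to $t=\delta$, with $|u(t)|\le C|x(0)|$. The map $\Pi:x(0)\mapsto x(\delta)$ is smooth and has constant rank $n-1$. For system (3), the gain depends only on $t$.*

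*Proof.* Let $G_1$ be the first column of $G$, and let $g_1$ be the first component of $g$. Put $a=\nabla g_1^TG_1$, so that $a(0)=1$. Choose coordinates $(\eta,z)$ centred at the origin in which $\eta=g_1$ and $G_1/a=\partial/\partial\eta$. Write $F=(F_1,F_2)$ in these coordinates, and take
$$\Gamma(x,t)=\frac{2}{a(x)(\delta-t)}\,e_1e_1^T.$$
This is a gain of the prescribed-time type [16]. The closed-loop system is equivalent to
$$\eta(t)=\Big(1-\frac t\delta\Big)^2\eta(0)+\int_0^t\Big(\frac{\delta-t}{\delta-\sigma}\Big)^2F_1\,d\sigma,\qquad z(t)=z(0)+\int_0^tF_2\,d\sigma.$$
The first kernel is at most $1$, and its integral is at most $\delta-t$. So both integral operators act on $C[0,\delta]$ with norm at most $\delta$.

Fix a small $\delta$. The implicit function theorem gives a solution in $C[0,\delta]$ that depends smoothly on $x(0)$ and vanishes for $x(0)=0$. It follows that $|\eta(t)|\le C'(\delta-t)|x(0)|$, which bounds $u$.

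The map $\Pi$ takes values in $\{\eta=0\}$, while $\partial z(\delta)/\partial z(0)=I+O(\delta)$ at the origin. Hence its rank is $n-1$. For (3) we have $a\equiv1$. ∎

Call $L\in\mathcal S$ *regular* if there is a family of admissible step gains
$$\Gamma_\theta(t)=\Gamma(t)+\sum_{i=1}^{n^2}\theta_i\Lambda_i(t),\qquad |\theta|\text{ small},$$
on a fixed interval, whose transition matrix $L(\theta)$ satisfies $L(0)=L$ and has an invertible derivative at $\theta=0$. In this case $L(\theta)\Phi$ is regular for all small $\theta$ and all $\Phi\in\mathcal S$.

**Lemma 4.2.** *For any nonzero $x,v\in\mathbb R^n$ there is a regular $L$ with $Lx\in\mathbb Rv$.*

*Proof.* We first find one regular element, by a maximal dimension argument in the spirit of [11]. Consider step gains with $\Gamma+\Gamma^T>0$. For such a gain on $[0,t_1]$, with fundamental matrix $\Phi(t)$, put
$$\mathcal V=\operatorname{span}\{\Phi(t)^{-1}B\Lambda B^T\Phi(t):\ 0\le t\le t_1,\ \Lambda\text{ arbitrary}\}.$$
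The derivative of $\Phi(t_1)$ in the direction of a step function $\Lambda(t)$ is
$$-\Phi(t_1)\int_0^{t_1}\Phi^{-1}B\Lambda B^T\Phi\,dt.$$
So $\Phi(t_1)$ is regular if $\mathcal V=\mathbb R^{n\times n}$.

Choose the gain so that $\dim\mathcal V$ is maximal. Prolonging it does not enlarge $\mathcal V$. Hence $\Phi(t_1)\mathcal V\Phi(t_1)^{-1}$ contains the span $\mathcal W$ of all $\Psi^{-1}B\Lambda B^T\Psi$, where $\Psi$ runs over the transition matrices of such gains.

The space $\mathcal W$ is invariant under conjugation by these $\Psi$. It is therefore invariant under commutation with $A-B\Gamma B^T$, and by linearity with $A$ and with every $B\Lambda B^T$. Thus $cc^T\in\mathcal W$ and $[cc^T,\mathcal W]\subset\mathcal W$ for every vector $c=e^{sA}B\xi$. For two such vectors,
$$[cc^T,dd^T]=(c^Td)(cd^T-dc^T),$$
$$[cc^T,cd^T-dc^T]=|c|^2(cd^T+dc^T)-2(c^Td)cc^T.$$
So $cd^T\in\mathcal W$ whenever $c^Td\ne0$. Since $c^Td$ is a nonzero analytic function of the parameters, continuity gives $cd^T\in\mathcal W$ for all pairs. These matrices span $\mathbb R^{n\times n}$ by controllability. Hence a regular element exists.

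For the corresponding family, the vectors $L(\theta)^{-1}v$ with small $\theta$ fill an open set of nonzero vectors. By Theorem 3.4, one of them is a multiple of $\Phi x$ for some $\Phi\in\mathcal S$. The element $L(\theta)\Phi$ has the required properties. ∎

The next lemma cancels the nonlinear terms exactly.

**Lemma 4.3.** *Let $\varphi$ be a local diffeomorphism with $\varphi(0)=0$ and with $L=D\varphi(0)$ regular. Then $\varphi$ is the transition map of (1), (8) for a bounded admissible gain that is smooth in $x$ and piecewise smooth in $t$.*

*Proof.* Let $X(t,x,\theta)$, $0\le t\le t_1$, be the flow of (1) under $u=-\Gamma_\theta(t)g$. Since $X(t,0,\theta)=0$, Hadamard's formula gives a smooth matrix function $Y$ with
$$X(t_1,x,\theta)-\varphi(x)=Y(x,\theta)\,x,\qquad Y(0,\theta)=L(\theta)-L.$$
By regularity, the equation $Y(x,\theta)=0$ has a smooth solution $\theta(x)$ with $\theta(0)=0$.

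The derivative of $x\mapsto X(t,x,\theta(x))$ at the origin is a fundamental matrix of the linearized closed loop, so it is invertible. By compactness of $[0,t_1]$, these maps have local inverses $\zeta_t$ on a common neighbourhood. The required gain is $\Gamma(x,t)=\Gamma_{\theta(\zeta_t(x))}(t)$. ∎

We now assemble the stages. Put $\Pi_0=D\Pi(0)$, and define $Z_0=I$ and $Z_i=\Pi_0L_iZ_{i-1}$. Here $L_i$ is a regular element, given by Lemma 4.2, that sends a nonzero vector of the range of $Z_{i-1}$ into the line $\ker\Pi_0$. The rank drops by one at each step, so
$$Z_n=\Pi_0L_n\cdots\Pi_0L_1=0.\tag{9}$$

By the constant rank theorem, $\Pi=\alpha_1\circ\Pi_0\circ\alpha_2$ for local diffeomorphisms $\alpha_1,\alpha_2$ fixing the origin. After composing them with linear maps, we may assume that $D\alpha_1(0)=D\alpha_2(0)=I$. Apply Lemma 4.3 to
$$\varphi_1=\alpha_2^{-1}\circ L_1,\qquad\varphi_i=\alpha_2^{-1}\circ L_i\circ\alpha_1^{-1}\quad(2\le i\le n),$$
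and follow each of these stages by the stage of Lemma 4.1. This defines a gain $\Gamma(x,t)$ on an interval $[0,T)$. Its transition map and control satisfy
$$\Pi\circ\varphi_n\circ\dots\circ\Pi\circ\varphi_1=\alpha_1\circ Z_n\equiv0,\qquad |u(t)|\le C|x(0)|.\tag{10}$$
Extend this gain $T$-periodically.

### 4.3. Properties of the Designed Control Law

**Theorem 4.4.** *For a controllable system (3), the following statements are equivalent:*

1. *every state can be steered to the origin in finite time by a dissipative control;*
2. *there are $T,C>0$ and an admissible gain $\Gamma(t)$, independent of the state, such that $u=-\Gamma(t)B^Tx$ gives $x(T)=0$ and $|u(t)|\le C|x(0)|$ for all $x(0)\in\mathbb R^n$;*
3. *the pair $(A,B)$ is not exceptional.*

*The gain in statement 2 can be chosen piecewise smooth and unbounded only just before $n$ instants.*

*Proof.* Statement 2 implies statement 1, which implies statement 3 by Theorem 3.1. Under statement 3, alternate the step gains of $L_1,\dots,L_n$ with the gain of Lemma 4.1. The closed loop is linear, and its transition matrix is (9). ∎

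*Remark 1.* By Liouville's formula, an integrable gain $\Gamma(t)$ gives an invertible transition matrix. Hence the unboundedness of the gain in statement 2 cannot be avoided.

**Theorem 4.5.** *Let system (1) satisfy the assumptions of Section 2 and the following ones:*

1. *the controllable pair $(A,B)$ is not exceptional;*
2. *$H$ is radially unbounded and positive outside the origin;*
3. *the only solution of $\dot x=F(x)$ along which $g\equiv0$ is $x\equiv0$.*

*Then there is $T>0$ such that for every $\gamma>0$ there is a $T$-periodic feedback $u(x,t)$, in general discontinuous, with $|u|\le\gamma$ and $g^Tu\le0$, which has the following properties. For every initial state and time, the closed loop has a unique forward absolutely continuous solution. This solution reaches the origin in finite time and stays there. The origin is Lyapunov stable, and near it the settling time is at most $2T$.*

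*Proof.* Choose $h>0$ so small that $\Gamma(x,t)$ is defined and (10) holds on a neighbourhood of $\{H\le h\}$, and $C|x|\le\gamma$ on this set. Define
$$u=-\frac{\gamma\,w}{\max\{\gamma,|w|\}},\qquad w=\begin{cases}g(x),&H(x)>h,\\ \Gamma(x,t)g(x),&H(x)\le h.\end{cases}$$
Then $|u|\le\gamma$ and (2) holds. So $H$ is nonincreasing, solutions are bounded, and the origin is stable. In addition, a solution passes from the first formula to the second at most once.

The first formula gives a locally Lipschitz vector field. The second gives a bounded one, locally Lipschitz in $x$ on each half-open interval of the schedule. Solutions extend continuously to the right endpoints of these intervals. This proves existence and forward uniqueness.

If $H>h$ for all time, then LaSalle's invariance principle [12] and assumption 3 give $x(t)\to0$, which is absurd. Hence $H(x(jT))\le h$ for some integer $j$. By (10), the saturation is inactive on $[jT,(j+1)T)$, and $x((j+1)T)=0$. A solution starting in $\{H\le h\}$ waits less than $T$ for such an instant $jT$. ∎

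## 5. Damping of a Vibrating String

The string model considered in [4] is
$$\dot q=p,\qquad\dot p=-\omega_0^2(1+k|q|^2)q+u,\qquad q,p,u\in\mathbb R^2,\tag{11}$$
with $\omega_0,k>0$ and $H=\frac12|p|^2+\frac12\omega_0^2|q|^2+\frac14\omega_0^2k|q|^4$.

**Proposition 5.1.** *An arbitrarily small time-periodic feedback with $p^Tu\le0$ brings every solution of (11) to the level $H^*=0$ in finite time.*

*Proof.* In the variables $x=(\omega_0q,p)$, the linearization is controllable and $\operatorname{rank}B=2$. A free motion with $g=p\equiv0$ has $q\equiv0$. Theorem 4.5 applies. ∎

The obstruction appears when several modes share one actuator. Consider
$$\ddot q_j+\omega_j^2q_j=\beta_ju,\qquad j=1,\dots,N,\quad N\ge2,\tag{12}$$
where $1=\omega_1<\dots<\omega_N$, all $\beta_j\ne0$, and $\sum\beta_j^2=1$. In the variables $(\omega_jq_j,\dot q_j)$ this is a controllable system (3), with $K(t)=\sum\beta_j^2\cos\omega_jt$.

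**Proposition 5.2.** *For system (12) the following assertions hold.*

1. *If some $\omega_j$ is not an odd integer, then for every actuator $\beta$ there is a nonnegative damping schedule that stops all motions in finite time.*
2. *Let all $\omega_j$ be odd integers, and let*
$$\sum_{j\ge2}\omega_j\beta_j^2\le\beta_1^2,\qquad\Big(\sum_j\beta_j^2\omega_j^2\Big)\Big(\sum_j\beta_j^2\omega_j^{-2}\Big)\le2.\tag{13}$$
*Then the lower bound (4) holds on a nonempty open cone for all dissipative controls. This applies whenever $\beta_1^2$ is close enough to $1$.*
3. *For $N=2$ and $\omega_2=3$, all motions can be stopped in finite time by dissipative controls if and only if*
$$\beta_2^2>\frac{4-\sqrt7}{8}\approx0.169.$$

*Proof.* Since $K$ has zero mean, (E1) is impossible. Under (E2), all frequencies are odd multiples of $\omega=\pi/(2\tau)$. The function $K(t)\cos\omega t$ is then nonnegative and has positive mean, so $\omega$ is itself a frequency. Hence $\omega=1$ and $\tau=\pi/2$. Assertion 1 now follows from Theorem 4.4.

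For odd $l$ we have $|\cos lt|\le l|\cos t|$. Thus the first inequality in (13) gives $K\ge0$ on $[0,\pi/2]$. The vector $A^{-1}b$ lies in $V\cap\ker A_1$, and $(A^{-1}b)^TAb=-1$. Splitting $Ab$ along and across this vector, we get
$$K_1(t)\ge2|A^{-1}b|^{-2}-|Ab|^2.\tag{14}$$
The right-hand side is nonnegative exactly when the second inequality in (13) holds. Theorem 3.1 gives assertion 2.

For $N=2$, the group $e^{tA_1}$ rotates the three-dimensional space $V$ about $A^{-1}b$. The rotation is nontrivial, since otherwise $\operatorname{rank}A\le2$. So equality is attained in (14). Let $\omega_2=3$ and $w=\beta_2^2$. Then
$$K(t)=(1-4w+4w\cos^2t)\cos t.$$
Therefore (E2) is equivalent to $w\le1/4$ together with $(1+8w)(9-8w)\le18$, that is, to $w\le(4-\sqrt7)/8$. ∎

*Remark 2.* A string with two fixed ends has frequencies $1,2,3,\dots$. Its first $N$ modes can be stopped by any single damper that acts on all of them. If one end slides freely, the frequencies are $1,3,5,\dots$, and the answer depends on the actuator. In the two-mode model, a force at the free end has $\beta_2^2=1/2$ and can stop every motion. A uniformly distributed force has $\beta_2^2=1/10$ and cannot.

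## 6. Conclusion

For controllable linear conservative systems, the acute angle condition prevents finite-time stopping in exactly two cases. The first is a nonnegative impulse response. The second is an odd resonance combined with the sign conditions (E2). In all other cases a scheduled SG algorithm stops every motion, and the construction extends to nonlinear systems under the assumptions of Theorem 4.5. In particular, the zero energy level of the string in [4] can be reached in finite time with arbitrarily small control.

We have not estimated the least stopping time, and the feedbacks depend on time. Time-invariant feedbacks and nonlinear systems with an exceptional linearization remain to be studied.
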